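\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PX}{\mathrm{P}_X}
\newcommand{\pmin}{\underline{\pi}}
\newcommand{\Reg}{\mathfrak{R}_{\mathrm{AM}}}

\title{A Short Proof of the Convergence Rates of\\
Under-bagging Nearest Neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Hang, Cai, Yang, and Lin on \textit{under-bagging $k$-nearest neighbors}. The theorem states that, under H\"older smoothness and a margin condition, the regret in the arithmetic mean (AM) of recalls is at most of order $(\log n/n)^{\alpha(\beta+1)/(2\alpha+d)}$ with high probability. We reveal the training points in order of distance from the query point, for all bagging rounds at once. One exponential supermartingale then gives a Hoeffding-type inequality for the pooled votes, although the subsamples overlap and depend on the labels. The proof needs no infinitely bagged estimator, no generalized Pascal distribution, and no uniform convergence. It also gives a bound that holds simultaneously for all numbers of neighbors and bagging rounds up to $n$.
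\end{abstract}

\section{Introduction}\label{sec:intro}

When some classes are rare, a classifier can be accurate overall while missing almost all of their members. Performance is then often measured by the arithmetic mean (AM) of the class-wise recalls, for which the optimal classifier differs from the usual Bayes classifier \cite{menon}. Under-bagging adapts the $k$-nearest neighbor ($k$-NN) rule to this measure. It draws $B$ subsamples that are balanced in expectation, finds the $k$ nearest neighbors of the query point in each, and lets the $kB$ labels vote.

Ensembles of nearest neighbor rules have mainly been analyzed in two settings. With infinitely many bagging rounds and uniform resampling, the ensemble is a nearest neighbor rule with deterministic weights \cite{hall,biau,samworth}. With disjoint subsamples, the base learners are independent \cite{qiao,ryu}. Under-bagging belongs to neither setting. Its finitely many subsamples overlap, the chance that a point is selected depends on its label, and the sampling probabilities are computed from the data. Hang, Cai, Yang, and Lin \cite[Theorem~3]{hang} obtained for this algorithm a rate that is minimax optimal up to a logarithmic factor. Their argument compares the ensemble with its infinitely bagged limit and studies the weights of that limit uniformly over the input space. We know of no other proof of their theorem.

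The purpose of this paper is to prove the theorem directly. Our contributions are the following.

\textit{(i)} We prove a Hoeffding-type inequality for the pooled votes with their realized weights (Proposition~\ref{prop:sample}). It holds for every data distribution and treats the label noise and the resampling noise in one step.

\textit{(ii)} We deduce the theorem of \cite{hang} under the same assumptions, for the same parameters, and with the same rate (Theorem~\ref{thm:main}). The only outside tools are Fubini's theorem, Markov's inequality, and Hoeffding's bound for a binomial variable.

\textit{(iii)} The proof gives a bound for general parameters (Theorem~\ref{thm:general}), which also contains the rates in \cite{hang} for under-sampling $k$-NN and under-bagging $1$-NN.

Sections~\ref{sec:prelim} and~\ref{sec:alg} describe the problem and the algorithm. Section~\ref{sec:results} states the results and relates the proof to earlier work. Section~\ref{sec:error} splits the error into two terms and states a bound for each. Section~\ref{sec:proofs} contains all proofs.

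\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

Let $[n]:=\{1,\ldots,n\}$ and $\mathcal{X}:=[0,1]^d$. The Euclidean norm of a vector is $\|\cdot\|$ and its maximum norm is $\|\cdot\|_\infty$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on the quantities $M,d,\alpha,\beta,c_L,c_\beta,\pmin,c_0$ introduced below, and $a\asymp b$ if $a\lesssim b\lesssim a$. The symbols $\PP$ and $\EE$ refer to the joint law of the training data and the resampling.

\subsection{Imbalanced Classification}

The training set $D_n=\{(X_i,Y_i)\}_{i=1}^n$ consists of independent draws from a distribution $\mathrm{P}$ on $\mathcal{X}\times[M]$, where $M\ge2$. Put $\eta_m(x):=\mathrm{P}(Y=m\mid X=x)$, $\pi_m:=\mathrm{P}(Y=m)$, and $\pmin:=\min_m\pi_m>0$. The \textit{class counts} are $n_m:=\#\{i:Y_i=m\}$, and the \textit{imbalance ratio} is $\rho:=M\min_m n_m/n\le1$. The \textit{weighted posterior probability} is
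\begin{equation}\label{eq:etaw}
\eta^w_m(x):=\frac{\eta_m(x)/\pi_m}{Q(x)},
\qquad\text{where}\quad
Q(x):=\sum_{\ell=1}^M\frac{\eta_\ell(x)}{\pi_\ell}\in[1,1/\pmin].
\end{equation}
For a classifier $f:\mathcal{X}\to[M]$, the \textit{AM measure} and the \textit{AM regret} are
\[
r_{\mathrm{AM}}(f):=\frac1M\sum_{m=1}^M\mathrm{P}(f(X)=m\mid Y=m),
\qquad
\Reg(f):=\sup_g r_{\mathrm{AM}}(g)-r_{\mathrm{AM}}(f),
\]
where $g$ ranges over all measurable classifiers.

\section{Main Algorithm}\label{sec:alg}

We first describe the procedure for arbitrary acceptance probabilities $a=(a_1,\ldots,a_M)\in(0,1]^M$ and integers $k,B\in[n]$. Let $U_{ib}$, $i,b\in[n]$, be independent uniform variables on $[0,1]$, independent of $D_n$, and let $x$ be a query point.
\begin{enumerate}
\item[(i)] Round $b\in[B]$ \textit{accepts} point $i$ if $U_{ib}\le a_{Y_i}$.
\item[(ii)] In each round, the $k$ accepted points nearest to $x$ \textit{vote}. Distance ties are broken by index. If fewer than $k$ points are accepted, they all vote.
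\item[(iii)] With $W_i(x)$ denoting the number of rounds in which point $i$ votes, set
\begin{equation}\label{eq:etahat}
\widehat\eta_m(x):=\frac1{kB}\sum_{i=1}^nW_i(x)\eins\{Y_i=m\},
\end{equation}
and predict a class that maximizes $\widehat\eta_m(x)$.
\end{enumerate}
Thus $\widehat\eta$ is the average of the $B$ individual $k$-NN estimates. Note that $\sum_iW_i(x)\le kB$, with equality if every round accepts at least $k$ points.

The \textit{under-bagging $k$-NN classifier} $\widehat f^{B,u}$ of \cite{hang} is this procedure with
\begin{equation}\label{eq:accept}
a_m=\frac{s}{Mn_m},\qquad m\in[M],
\end{equation}
where $s\in[1,\rho n]$ is the expected size of a subsample. Since $s$ is prescribed in terms of $\rho n$, we let it be any function of the class counts; Remark~\ref{rem:any} allows arbitrary dependence on $D_n$. On samples for which the prescribed parameters do not exist, for example when a class is absent, the classifier may be defined arbitrarily.

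\section{Theoretical Results and Statements}\label{sec:results}

We work under the hypotheses of \cite[Theorem~3]{hang}.

\begin{assumption}\label{ass}
The marginal $\PX$ is uniform on $[0,1]^d$, and there are $\alpha,\beta,c_L,c_\beta>0$ with the following properties.
\begin{enumerate}
\item[\textbf{(i)}] \textbf{[Smoothness]} $\|\eta(x)-\eta(z)\|_\infty\le c_L\|x-z\|^\alpha$ for all $x,z\in\mathcal{X}$.
\item[\textbf{(ii)}] \textbf{[Margin]} $\PX\bigl(\eta^w_{(1)}-\eta^w_{(2)}\le t\bigr)\le c_\beta t^\beta$ for all $t>0$, where $\eta^w_{(1)}(x)\ge\eta^w_{(2)}(x)$ are the two largest entries of $\eta^w(x)$.
\end{enumerate}
\end{assumption}

\subsection{Results on Convergence Rates}\label{sec:rates}

The first statement is the main theorem of \cite{hang}, where the probability is given as $1-5/n^2$.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold and fix any $c_0>0$. Choose $s\in[1,\rho n]$ with
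\begin{equation}\label{eq:s}
s\ge c_0\cdot
\begin{cases}
(\rho n)^{d/(2\alpha+d)}(\log(\rho n))^{2\alpha/(2\alpha+d)},&\text{if }d>2\alpha,\\
(\rho n\log(\rho n))^{1/2},&\text{if }d\le2\alpha,
\end{cases}
\end{equation}
and let
\begin{equation}\label{eq:Bk}
B=\frac{\rho n}{s},\qquad k=s\Bigl(\frac{\log(\rho n)}{\rho n}\Bigr)^{d/(2\alpha+d)},
\end{equation}
each rounded up or down to a positive integer. Then for all sufficiently large $n$, with probability at least $1-3/n^2$,
\begin{equation}\label{eq:rate}
\Reg(\widehat f^{B,u})\lesssim(\log n/n)^{\alpha(\beta+1)/(2\alpha+d)}.
\end{equation}
\end{theorem}

We obtain Theorem~\ref{thm:main} by substituting its parameters into the following bound.

\begin{theorem}\label{thm:general}
Let Assumption~\ref{ass} hold, and let $s\in[1,\rho n]$ be a function of the class counts. Suppose that $n\ge2M$ and $\log n/n\le\pmin^2/8$. Then with probability at least $1-3/n^2$, we have $\rho\ge M\pmin/2$ and, for all $k,B\in[n]$ simultaneously, $\Reg(\widehat f^{B,u})\lesssim\varepsilon^{\beta+1}$, where
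\begin{equation}\label{eq:eps}
\varepsilon:=\sqrt{\frac{\log n}{k\min\{B,\rho n/s\}}}
+\Bigl(\frac{k+\log n}{s}\Bigr)^{\alpha/d}
+\sqrt{\frac{\log n}{n}}.
\end{equation}
\end{theorem}

The other rate upper bounds of \cite{hang} are also special cases. Under-sampling $k$-NN is the case $B=1$, $s=\rho n$. There, any choice $k\asymp n^{2\alpha/(2\alpha+d)}(\log n)^{d/(2\alpha+d)}$ gives \eqref{eq:rate}, even if $k$ depends on the realized subsample as in \cite[Theorem~1]{hang}. For $k=1$ and $B\asymp n/s$, we get $\varepsilon\lesssim(s\log n/n)^{1/2}+(\log n/s)^{\alpha/d}$, and the two choices of $s$ in \cite[Corollary~1]{hang} give the two rates stated there.

\subsection{Comments and Discussions}

\subsubsection{Comparison with the Original Proof}

The proof in \cite{hang} has three substantial parts, and each is replaced here by an elementary step.

First, it introduces the infinitely bagged estimator and bounds a bagging error and a bagged sample error separately. We keep the realized weights $W_i(x)$, so that there is a single stochastic term, controlled by a single supermartingale.

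Second, it bounds the bias through the averaged weights. This calls for a tail bound, a rearrangement argument, and a truncated mean estimate for a generalized Pascal distribution. With realized weights, it is enough that each round accepts $k$ points near $x$, which is a binomial tail estimate.

Third, it makes every estimate uniform in $x$, using covering numbers for balls and a count of the possible neighbor orderings. Since the regret is an integral over $x$, we only need the set of bad query points to have small measure. This follows from a bound at each fixed $x$.

We do not recover the intermediate uniform bound on $\widehat\eta-\eta^w$, which is not part of the theorem, and we do not revisit the minimax lower bound. As in \cite{hang}, the constants depend on $\pmin$.

\subsubsection{Comparison with Other Analyses of Nearest Neighbor Rules}

Qiao, Duan, and Cheng \cite{qiao} and Ryu and Kim \cite{ryu} study ensembles on disjoint splits. In particular, the principle that pooled neighbors from many subsamples behave like one large neighborhood appears in \cite{ryu}. Proposition~\ref{prop:sample} extends it to overlapping, label-dependent subsamples. Mayala, Wintenberger, Tillier, and Dombry \cite{mayala} prove pointwise central limit theorems for under-sampled bagged $1$-NN with two classes and infinitely many rounds. Aghbalou, Portier, and Sabourin \cite{aghbalou} prove consistency of a balanced $k$-NN rule without resampling, allowing the minority proportion to vanish.

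Several of our ingredients are standard. Bounding the neighbor radius by a binomial count, and passing from a fixed query point to a high-probability statement by Fubini's theorem and Markov's inequality, follow Chaudhuri and Dasgupta \cite{chaudhuri}. Proposition~\ref{prop:regret} is the plug-in comparison of Audibert and Tsybakov \cite{audibert}, applied to $\eta^w$ as in \cite{hang}. Exponential supermartingales are a classical route to tail bounds \cite{freedman}, and a union bound over class counts is the basic device of the method of types \cite{csiszar}. What we add is the particular supermartingale behind Proposition~\ref{prop:sample} and the resulting shorter argument.

\section{Error Analysis}\label{sec:error}

We begin by reducing the regret to the error in estimating $\eta^w$, allowing an exceptional set of query points.

\begin{proposition}\label{prop:regret}
Let Assumption~\ref{ass} hold, and let $f(x)$ be a maximizing coordinate of a measurable function $\widehat\eta:\mathcal{X}\to\mathbb{R}^M$. For $\phi>0$, put $G:=\{x:\|\widehat\eta(x)-\eta^w(x)\|_\infty>\phi\}$. Then
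\[
\Reg(f)\le\frac{c_\beta(2\phi)^{\beta+1}+\PX(G)}{M\pmin}.
\]
\end{proposition}

In the rest of this section, the query point $x$ and the parameters $a,k,B$ are \textit{deterministic}. We return to the random choice \eqref{eq:accept} in the proof of Theorem~\ref{thm:general}. Define
\begin{equation}\label{eq:etaa}
\eta^a_m(z):=\frac{a_m\eta_m(z)}{\sum_{\ell}a_\ell\eta_\ell(z)},
\qquad
\overline\eta_m(x):=\frac1{kB}\sum_{i=1}^nW_i(x)\,\eta^a_m(X_i).
\end{equation}
Here $\eta^a(z)$ is the label distribution of a point at $z$, given that a specified round accepts it. The weights in $\overline\eta$ are the same random weights as in \eqref{eq:etahat}. We use the decomposition
\begin{equation}\label{eq:dec}
\|\widehat\eta(x)-\eta^w(x)\|_\infty
\le\|\widehat\eta(x)-\overline\eta(x)\|_\infty+\|\overline\eta(x)-\eta^w(x)\|_\infty
\end{equation}
and call the two terms the \textit{sample error} and the \textit{approximation error}. Each is at most $1$.

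\subsection{Bounding the Sample Error Term}\label{sec:sample}

The next proposition is the main step. As long as each point enters at most one subsample on average, the pooled votes concentrate as $kB$ independent votes would, up to a constant.

\begin{proposition}\label{prop:sample}
Let $\mathrm{P}$ be arbitrary, $\kappa:=\max\{1,B\max_m a_m\}$, and $\tau>0$. With probability at least $1-2Me^{-\tau}$,
\[
\|\widehat\eta(x)-\overline\eta(x)\|_\infty\le\sqrt{\frac{8\kappa\tau}{kB}}.
\]
\end{proposition}

\subsection{Bounding the Approximation Error Term}\label{sec:approx}

The approximation error is small when all voters are close to $x$ and $a_m$ is nearly proportional to $1/\pi_m$.

\begin{proposition}\label{prop:approx}
Let Assumption~\ref{ass} hold. Fix $\nu\in[n]^M$ and $1\le s\le M\min_m\nu_m$, and let $a_m=s/(M\nu_m)$. For $\tau>0$, put
\[
\gamma:=\max_m\Bigl|\frac{n\pi_m}{\nu_m}-1\Bigr|,
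\qquad
r:=\Bigl(\frac{2M(k+\tau)}{s}\Bigr)^{1/d}.
\]
With probability at least $1-Be^{-\tau}$, we have $\|\overline\eta(x)-\eta^w(x)\|_\infty\le c_1(\gamma+r^\alpha)$, where $c_1:=(M+1)(1+c_Ld^{\alpha/2})/\pmin$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

We prove the three propositions in turn and then combine them.

\begin{proof}[Proof of Proposition~\ref{prop:regret}]
By Bayes' formula, $r_{\mathrm{AM}}(f)=M^{-1}\int Q(x)\eta^w_{f(x)}(x)\,d\PX(x)$. Writing $\Delta(x):=\eta^w_{(1)}(x)-\eta^w_{f(x)}(x)\in[0,1]$, we get
\[
\Reg(f)=\frac1M\int Q\Delta\,d\PX\le\frac1{M\pmin}\int\Delta\,d\PX.
\]
The set $G$ contributes at most $\PX(G)$ to the last integral. Outside $G$ we have $\Delta\le2\phi$, because $f$ maximizes $\widehat\eta$. Moreover, $\Delta>0$ implies $\eta^w_{(1)}-\eta^w_{(2)}\le\Delta$. By the margin condition, the complement of $G$ therefore contributes at most $2\phi\cdot c_\beta(2\phi)^\beta$.
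\end{proof}

\subsection{Proofs Related to Section~\ref{sec:sample}}

We need a bound on the binomial moment generating function that is affine in the mean. Averaging such a bound over the label will produce exactly the products $a_\ell\eta_\ell$ in \eqref{eq:etaa}.

\begin{lemma}\label{lem:binomial}
Let $\kappa\ge1$ and let $W$ be binomial with mean $\mu\le\kappa$. If $|t|\le1/(2\kappa)$, then
\[
\EE e^{tW}\le1+\mu(t+4\kappa t^2).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:binomial}]
We use $e^y\le1+y+y^2$ for $|y|\le1$ twice. Since $|t|\le1/2$ and $|\mu(t+t^2)|\le3/4$,
\[
\EE e^{tW}\le e^{\mu(e^t-1)}\le e^{\mu(t+t^2)}\le1+\mu t+\mu t^2\bigl(1+\mu(1+t)^2\bigr).
\]
Finally, $1+\mu(1+t)^2\le1+9\kappa/4\le4\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sample}]
Let $\delta:=\sqrt{8\kappa\tau/(kB)}$. We may assume $\delta\le1$. Condition on $X_1,\ldots,X_n$ throughout, and renumber the points in order of distance from $x$. This order depends only on the $X_i$. Hence the labels and the $U_{ib}$ are still independent, with $Y_i$ distributed as $\eta(X_i)$ and $U_{ib}$ uniform. Write $W_i:=W_i(x)$.

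Let $\mathcal{F}_i$ be generated by the variables $Y_j$ and $U_{jb}$ with $j\le i$ and $b\in[B]$. Let $A_i\le B$ be the number of rounds that accept fewer than $k$ of the points $1,\ldots,i-1$. These rounds are determined by $\mathcal{F}_{i-1}$, and point $i$ votes in exactly those of them that accept it. Therefore,
\begin{equation}\label{eq:binomial}
\text{given $\mathcal{F}_{i-1}$ and $Y_i=\ell$,}\qquad
W_i\sim\mathrm{Bin}(A_i,a_\ell),\quad\text{with mean }A_ia_\ell\le\kappa.
\end{equation}

Fix $m\in[M]$ and $\sigma\in\{-1,1\}$. Set $\lambda:=\delta/(4\kappa)$ and
\[
t_i(\ell):=\lambda\sigma\bigl(\eins\{\ell=m\}-\eta^a_m(X_i)\bigr)-\lambda\delta/2,
\]
so that $|t_i(\ell)|\le3\lambda/2\le1/(2\kappa)$. If $\ell$ is drawn from $\eta^a(X_i)$, then $t_i(\ell)$ has mean $-\lambda\delta/2=-2\kappa\lambda^2$ and second moment at most $\lambda^2/4+\lambda^2\delta^2/4\le\lambda^2/2$. Thus $t_i(\ell)+4\kappa t_i(\ell)^2$ has nonpositive mean. Since $\eta^a_\ell(X_i)$ is proportional to $a_\ell\eta_\ell(X_i)$, Lemma~\ref{lem:binomial} and \eqref{eq:binomial} give
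\[
\EE\bigl[e^{t_i(Y_i)W_i}\bigm|\mathcal{F}_{i-1}\bigr]
\le1+A_i\sum_{\ell=1}^Ma_\ell\eta_\ell(X_i)\bigl(t_i(\ell)+4\kappa t_i(\ell)^2\bigr)\le1.
\]
By successive conditioning, $S:=\sum_{i=1}^nt_i(Y_i)W_i$ satisfies $\EE e^S\le1$, and so $\PP(S\ge\tau)\le e^{-\tau}$.

On the other hand, $\sum_iW_i\le kB$ implies
\[
S\ge\lambda kB\bigl(\sigma(\widehat\eta_m(x)-\overline\eta_m(x))-\delta/2\bigr).
\]
Consequently, $\sigma(\widehat\eta_m(x)-\overline\eta_m(x))>\delta$ forces $S\ge\lambda kB\delta/2=\tau$. A union bound over the $2M$ pairs $(m,\sigma)$ proves the claim conditionally on the $X_i$, and hence unconditionally.
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:approx}}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Since $c_1\ge1$, we may assume $r\le1$. The box $K:=\{z\in\mathcal{X}:\|z-x\|_\infty\le r\}$ then has $\PX(K)\ge r^d$. Every $a_m$ is at least $s/(Mn)$, so round $b$ accepts at least
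\[
J_b:=\#\{i:X_i\in K,\ U_{ib}\le s/(Mn)\}
\]
points of $K$. We have $J_b\sim\mathrm{Bin}(n,p)$ with $np\ge sr^d/M=2(k+\tau)$, whence
\[
\PP(J_b<k)\le2^k\,\EE\,2^{-J_b}=2^k(1-p/2)^n\le e^{k-np/2}\le e^{-\tau}.
\]
So with probability at least $1-Be^{-\tau}$, every round has exactly $k$ voters, all within distance $\sqrt d\,r$ of $x$. In that case $\overline\eta(x)$ is an average of vectors $\eta^a(z)$ with $\|z-x\|\le\sqrt d\,r$, and it suffices to prove the bound for each of these.

For such a $z$, put $v_m:=n\eta_m(z)/\nu_m$ and $q_m:=\eta_m(x)/\pi_m$. Smoothness gives
\[
\|v-q\|_\infty\le(\gamma+c_Ld^{\alpha/2}r^\alpha)/\pmin.
\]
Normalizing $v$ and $q$ to have sum one yields $\eta^a(z)$ and $\eta^w(x)$, respectively. Since $\sum_\ell q_\ell=Q(x)\ge1$,
\[
|\eta^a_m(z)-\eta^w_m(x)|
=\frac{\bigl|(v_m-q_m)-\eta^a_m(z)\sum_\ell(v_\ell-q_\ell)\bigr|}{Q(x)}
\le(M+1)\|v-q\|_\infty\le c_1(\gamma+r^\alpha).\qedhere
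\]
\end{proof}

\subsection{Proofs Related to Section~\ref{sec:rates}}

It remains to handle the dependence of \eqref{eq:accept} on the class counts. Conditioning on the counts would destroy the independence of the labels. Instead, we run the procedure for every plausible count vector and take a union bound.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\mathcal{T}$ be the set of integer vectors $\nu$ with $\sum_m\nu_m=n$ and $|\nu_m-n\pi_m|\le\sqrt{2n\log n}$ for all $m$. Hoeffding's inequality \cite{hoeffding} states that $\PP(|n_m-n\pi_m|\ge t)\le2e^{-2t^2/n}$. Hence
\begin{equation}\label{eq:typical}
\PP\bigl((n_1,\ldots,n_M)\notin\mathcal{T}\bigr)\le2M/n^4\le1/n^2.
\end{equation}
Because $\log n/n\le\pmin^2/8$, every $\nu\in\mathcal{T}$ has $\nu_m\ge n\pi_m/2$ for all $m$. In particular, $\mathcal{T}\subset[n]^M$, and $\gamma\lesssim\sqrt{\log n/n}$ in Proposition~\ref{prop:approx}.

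For each $\theta=(\nu,k,B)\in\mathcal{T}\times[n]^2$, let $\widehat\eta^{\,\theta}$ be the estimate \eqref{eq:etahat} with the deterministic acceptance probabilities $a_m=s(\nu)/(M\nu_m)$. All these estimates use the same $D_n$ and the same $U_{ib}$. Let $\varepsilon_\theta$ be the value of \eqref{eq:eps} for the counts $\nu$. Apply Propositions~\ref{prop:sample} and~\ref{prop:approx} with $\tau:=(M+\beta+6)\log n$, noting that $B/\kappa=\min\{B,M\min_m\nu_m/s(\nu)\}$. By \eqref{eq:dec}, there is a constant $C$, independent of $n$, $\theta$, and $x$, such that the random set
\[
G_\theta:=\{x:\|\widehat\eta^{\,\theta}(x)-\eta^w(x)\|_\infty>C\varepsilon_\theta\}
\]
satisfies $\PP(x\in G_\theta)\le(2M+B)e^{-\tau}\le2n^{-M-\beta-5}$ for every $x\in\mathcal{X}$. By Markov's inequality and Fubini's theorem,
\[
\PP\bigl(\PX(G_\theta)>n^{-\beta-1}\bigr)
\le n^{\beta+1}\int\PP(x\in G_\theta)\,d\PX(x)\le2n^{-M-4}.
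\]

There are at most $n^{M+2}$ values of $\theta$. Together with \eqref{eq:typical}, this shows that with probability at least $1-3/n^2$, the observed counts lie in $\mathcal{T}$ and $\PX(G_\theta)\le n^{-\beta-1}$ for all $\theta$. On this event, take $\nu$ to be the observed counts. Then $\rho\ge M\pmin/2$, and for any $k,B\in[n]$ the estimate $\widehat\eta^{\,\theta}$ is the one that defines $\widehat f^{B,u}$. Since $\varepsilon\ge1/n$, Proposition~\ref{prop:regret} yields
\[
\Reg(\widehat f^{B,u})\lesssim\varepsilon^{\beta+1}+n^{-\beta-1}\le2\varepsilon^{\beta+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Theorem~\ref{thm:general}, on which $N:=\rho n\asymp n$. Put $h:=(\log N/N)^{1/(2\alpha+d)}\le1$. Both cases of \eqref{eq:s} imply $sh^d\ge c_0\log N$. In the first case this is a restatement, and in the second it follows from $h^d\ge(\log N/N)^{1/2}$. For large $n$, both quantities in \eqref{eq:Bk} thus lie in $[1,n]$, and rounding changes them by a factor of at most $2$. Hence $k\asymp sh^d\gtrsim\log n$ and $B\asymp N/s$, so that
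\[
\frac{\log n}{k\min\{B,N/s\}}\asymp\frac{\log N}{Nh^d}=h^{2\alpha},
\qquad
\frac{k+\log n}{s}\lesssim h^d,
\qquad
\frac{\log n}{n}\lesssim h^{2\alpha}.
\]
Therefore $\varepsilon\lesssim h^\alpha\asymp(\log n/n)^{\alpha/(2\alpha+d)}$, which gives \eqref{eq:rate}.
\end{proof}

\begin{remark}\label{rem:any}
Both theorems hold with probability at least $1-4/n^2$ if $s$ is an arbitrary function of $D_n$. To see this, round $s$ down to a multiple of $n^{-3}$, which changes $\varepsilon$ by at most a constant factor. Given $D_n$, the probability that this alters an acceptance decision in any of the $n$ rounds is at most $n\sum_i n^{-3}/(Mn_{Y_i})=n^{-2}$. Now include the rounded value of $s$ in $\theta$. It takes at most $n^4$ values, so it suffices to increase $\tau$ by $4\log n$.
\end{remark}

\section{Conclusion}

We have reproved the convergence rate of under-bagging $k$-NN from one observation: when the data are revealed in order of distance, the number of votes cast by the next point is binomial given the past and its label. This yields concentration for the finite ensemble directly. The remaining steps are those of the usual pointwise analysis of a nearest neighbor rule, together with a union bound over the class counts.

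\begin{thebibliography}{99}\small

\bibitem{aghbalou} A.~Aghbalou, F.~Portier, and A.~Sabourin. Sharp error bounds for imbalanced classification: how many examples in the minority class? In \textit{AISTATS}, PMLR 238:838--846, 2024.

\bibitem{audibert} J.-Y.~Audibert and A.~B.~Tsybakov. Fast learning rates for plug-in classifiers. \textit{Annals of Statistics}, 35(2):608--633, 2007.

\bibitem{biau} G.~Biau, F.~C\'erou, and A.~Guyader. On the rate of convergence of the bagged nearest neighbor estimate. \textit{Journal of Machine Learning Research}, 11:687--712, 2010.

\bibitem{chaudhuri} K.~Chaudhuri and S.~Dasgupta. Rates of convergence for nearest neighbor classification. In \textit{Advances in Neural Information Processing Systems} 27, 2014.

\bibitem{csiszar} I.~Csisz\'ar. The method of types. \textit{IEEE Transactions on Information Theory}, 44(6):2505--2523, 1998.

\bibitem{freedman} D.~A.~Freedman. On tail probabilities for martingales. \textit{Annals of Probability}, 3(1):100--118, 1975.

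\bibitem{hall} P.~Hall and R.~J.~Samworth. Properties of bagged nearest neighbour classifiers. \textit{Journal of the Royal Statistical Society, Series B}, 67(3):363--379, 2005.

\bibitem{hang} H.~Hang, Y.~Cai, H.~Yang, and Z.~Lin. Under-bagging nearest neighbors for imbalanced classification. \textit{Journal of Machine Learning Research}, 23(118):1--63, 2022. Statement numbers and descriptions of the proof refer to arXiv:2109.00531.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \textit{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem{mayala} M.~Mayala, O.~Wintenberger, C.~Tillier, and C.~Dombry. Infinite random forests for imbalanced classification tasks. arXiv:2408.01777, 2024.

\bibitem{menon} A.~Menon, H.~Narasimhan, S.~Agarwal, and S.~Chawla. On the statistical consistency of algorithms for binary classification under class imbalance. In \textit{ICML}, pages 603--611, 2013.

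\bibitem{qiao} X.~Qiao, J.~Duan, and G.~Cheng. Rates of convergence for large-scale nearest neighbor classification. In \textit{Advances in Neural Information Processing Systems} 32, 2019.

\bibitem{ryu} J.~J.~Ryu and Y.-H.~Kim. Minimax optimal algorithms with fixed-$k$-nearest neighbors. arXiv:2202.02464, 2022.

\bibitem{samworth} R.~J.~Samworth. Optimal weighted nearest neighbour classifiers. \textit{Annals of Statistics}, 40(5):2733--2763, 2012.

\end{thebibliography}
\end{document}
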